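# Minimax-Optimal Estimation for Decomposition-based Generalized Canonical Correlation Analysis of Multi-view High-dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition-based generalized canonical correlation analysis (D-GCCA) splits the signal of each of several data views into a common-source part and a distinctive-source part. It summarizes the split by proportions of explained signal variance (PVEs). We determine the minimax rates, including logarithmic factors, for estimating the two parts and the view-level and variable-level PVEs. The rates are attained by closed-form estimators that are not given any nuisance parameter. They are never slower than the known rates and can be faster by a power of the sample size $n$. In a view with $p$ variables, the signal eigenvalues need only dominate $1+\sqrt{p/n}$, a condition that is necessary for consistent recovery of the decomposition. Under this condition the optimal rate for the view-level PVE does not involve the dimensions. We also give conditions under which the view-level estimator is asymptotically equivalent to one computed from the noiseless signals, which yields confidence intervals.

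**Keywords:** Canonical variable, common and distinctive variation, minimax rate, multi-view data, weak factors.

## 1. Introduction

Genomic and imaging studies routinely record several high-dimensional data types, or views, on the same $n$ objects. To separate what the views share from what is particular to each, the data matrix of the $k$th view is written as

$$Y_k=X_k+E_k=C_k+D_k+E_k\in\mathbb R^{p_k\times n},\qquad k=1,\dots,K. \tag{1}$$

Here $X_k$ is a low-rank signal, $C_k$ and $D_k$ are its common-source and distinctive-source parts, and $E_k$ is noise.

The D-GCCA of Shu, Qu and Zhu (2022), which extends the two-view method of Shu, Wang and Zhu (2020), defines $C_k$ and $D_k$ through the population correlations of the latent factors. Let $\mathrm{SNR}_k$ be the ratio of total signal variance to total noise variance in view $k$, and put

$$\delta_\eta=\frac1{\sqrt n}+\sum_{j=1}^K\sqrt{\frac{\log p_j}{n\,\mathrm{SNR}_j}},\qquad \delta_k=\Big(1+\frac1{\mathrm{SNR}_k}\Big)\sqrt{\frac{\log p_k}{n}}.$$

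The main result of Shu et al. (2022), their Theorem 5, bounds the squared relative errors for $C_k$ and $D_k$ by $O_P(\delta_\eta^2)$. It bounds the view-level PVE error by $O_P(\delta_\eta)$ and the largest variable-level PVE error by $O_P(\delta_\eta+\delta_k)$. To our knowledge these remain the best guarantees for D-GCCA. The recent adaptation by Niu and Luo (2026) has the same rate $\delta_\eta$ and takes the true ranks and signs as given.

Sharper theory exists for related targets. In the JIVE model (Lock et al., 2013), the target is the exact intersection of the signal spaces. Yang and Ma (2025) and Song, Yang and Ma (2026) give minimax bounds for this intersection, and Kim and Jung (2026) test its dimension. The last two papers correct the bias of sample singular vectors using formulas for white Gaussian noise. Andreou et al. (2019) derive limit laws for canonical correlations between estimates of pervasive factors. For a single matrix, Cai and Zhang (2018) show that the left and right singular spaces have different optimal rates, and Fan, Yan and Zheng (2024) develop inference for weak factors. None of these works treats the D-GCCA estimands.

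The existing D-GCCA theory leaves three issues open. (i) It has no lower bounds. (ii) It needs the signal eigenvalues of every view $j$ to dominate both $\sqrt{p_j}$ and $(p_j\log p_j)/n$. (iii) It assumes that several ranks, index sets and signs are known. We address all three. The contributions are as follows.

- We find the minimax rate for $C_k$ and $D_k$. The other views affect it only through the accuracy of their factor scores, so their loadings need not be consistently estimable.
- We find the minimax rates for the view-level and variable-level PVEs. Under the assumptions of Shu et al. (2022), with noise uncorrelated with all signals, the view-level rate is $n^{-1/2}$.
- We select all nuisance parameters from the data without loss of rate. The noise may be dependent within and across views, with unknown covariance.
- We prove asymptotic normality of the view-level PVE estimator and give a confidence interval.

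Section 2 describes D-GCCA and a stable version of it. Section 3 gives the estimators and their properties. Section 4 concludes, and Appendix A contains the proofs.

We use the following notation. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_\star$ is either of these two matrix norms. The largest absolute row sum is $\|\cdot\|_\infty$, the largest absolute entry is $\|\cdot\|_{\max}$, and $\dagger$ denotes the pseudoinverse. The map $\mathcal H$ sets the diagonal of a matrix to zero. The sub-Gaussian norm of a random variable is $\|z\|_{\rm sg}=\sup_{q\ge1}q^{-1/2}(\mathbb E|z|^q)^{1/q}$. For a random vector we take the supremum over unit directions. The letters $c,C$ denote positive constants that may change from line to line. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

## 2. Methodology

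### 2.1 Decomposition-based generalized canonical correlation analysis

Let

$$y_k=x_k+e_k=B_kf_k+e_k,\qquad f_k\in\mathbb R^{r_k},\qquad \operatorname{cov}(f_k)=I,$$

where $B_k$ is deterministic and all variables have mean zero. Stack the $f_k$ into $f$ and the $e_k$ into $e$. The $n$ objects are independent copies of $(f,e)$, and $F_k$, $F$ are the sample matrices of $f_k$, $f$. Write $\Lambda_k=B_k^\top B_k$, let $b_{ki}^\top$ be the $i$th row of $B_k$, and let $R=\operatorname{cov}(f)$ have blocks $R_{jk}$.

By Theorems 1 and 2 of Shu et al. (2022), D-GCCA is the following computation on $R$.

1. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $R$, with orthonormal eigenvectors $\eta^{(\ell)}$ split into blocks $\eta_k^{(\ell)}\in\mathbb R^{r_k}$. Keep the stages $\ell=1,\dots,L$ for which $\mu_\ell-1>0$.
2. At each such stage put $a_k=\sqrt{\mu_\ell}\,\|\eta_k^{(\ell)}\|$. Discard the stage if some $a_k=0$. Otherwise put $h_k=\eta_k^{(\ell)}/\|\eta_k^{(\ell)}\|$.
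3. For $j<k$ put $\Delta_{jk}=(a_j+a_k)^2-4h_j^\top R_{jk}h_k$. For the pairs with $\Delta_{jk}\ge0$, of which there is at least one, put $\alpha_{jk}=(a_j+a_k-\sqrt{\Delta_{jk}})/2$. Discard the stage if some $\alpha_{jk}=0$.
4. Let $\alpha_+$ be the smallest positive $\alpha_{jk}$ and $\alpha_-$ the largest negative one. If only one exists, call it $\alpha^{(\ell)}$. If both exist, take $\alpha^{(\ell)}=\alpha_+$ when $\alpha_++\alpha_-<0$, and $\alpha^{(\ell)}=\alpha_-$ otherwise.
5. Let $\mathcal I_0$ be the set of remaining stages. Let $H_k$ and $Z$ have the rows $h_k^\top$ and $\alpha^{(\ell)}\mu_\ell^{-1/2}\eta^{(\ell)\top}$, respectively, for $\ell\in\mathcal I_0$. Put
$$M_k(R)=H_k^\dagger Z,\qquad \Pi_k(R)=M_k(R)\,R\,M_k(R)^\top.$$
Both matrices are zero if $\mathcal I_0$ is empty.

The estimands are $C_k=B_kM_k(R)F$, $D_k=X_k-C_k$, and

$$\mathrm{PVE}_k=\frac{\operatorname{tr}\{\Lambda_k\Pi_k(R)\}}{\operatorname{tr}\Lambda_k},\qquad \mathrm{PVE}_{ki}=\frac{b_{ki}^\top\Pi_k(R)b_{ki}}{\|b_{ki}\|^2}.$$

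The last two are the view-level and variable-level proportions explained by the common latent factors. The distinctive proportions are one minus these.

The signs of the eigenvectors do not affect $M_k$. If $O=\operatorname{diag}(O_1,\dots,O_K)$ is orthogonal and $\mu_1,\dots,\mu_L$ are distinct, then replacing $\eta^{(\ell)}$ by $O\eta^{(\ell)}$ gives

$$M_k(ORO^\top)=O_kM_k(R)O^\top. \tag{2}$$

### 2.2 Selection of nuisance parameters

The computation branches on the signs of the numbers $\mu_\ell-1$, $a_k$, $\Delta_{jk}$, $\alpha_{jk}$, $\alpha_++\alpha_-$, and the singular values of the $H_k$. We call those that are actually computed the *decision quantities*. Together with the ranks $r_k$, their signs determine all nuisance parameters of Shu et al. (2022).

**Definition 1.** For $\gamma\in(0,1)$, let $\mathcal R(\gamma)$ be the set of factor covariance matrices $R$ such that $\mu_\ell-\mu_{\ell+1}\ge\gamma$ for $\ell\le L$, and each decision quantity is either zero or at least $\gamma$ in absolute value.

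Every fixed $R$ with distinct $\mu_1,\dots,\mu_L$ belongs to $\mathcal R(\gamma)$ for some $\gamma$. The set $\mathcal R(\gamma)$ is invariant under the rotations in (2).

For a symmetric matrix $\hat R$ and $\tau>0$, define $M_k^\tau(\hat R)$ and $\Pi_k^\tau(\hat R)$ by running Steps 1–5 with one change: each decision quantity of absolute value at most $\tau$ is replaced by zero as soon as it is computed.

**Theorem 1.** *There are $c,C>0$, depending only on $K$, $\max_kr_k$ and $\gamma$, with the following property. Suppose that $R\in\mathcal R(\gamma)$, $0<\tau\le\gamma/2$ and $\|\hat R-R\|\le c\tau$. Then each thresholded decision quantity of $\hat R$ has the same sign (positive, zero or negative) as that of $R$. Moreover, $\|M_k(R)\|\le C$ and*

$$\|M_k^\tau(\hat R)-M_k(R)\|+\|\Pi_k^\tau(\hat R)-\Pi_k(R)\|\le C\|\hat R-R\|.$$

## 3. Estimation

### 3.1 Estimators

If a step below is undefined for the observed data, the estimate is set to zero.

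**Matrices.** We estimate the scores from the Gram matrix with its diagonal removed, as in Cai et al. (2021) and Abbe, Fan and Wang (2022). Let $\hat\lambda_k$ be the maximum of 1 and the top eigenvalue of $\mathcal H(Y_k^\top Y_k)/n$. Put

$$\tau_k=\Big(\frac1n+\frac1{\hat\lambda_k}+\frac{p_k}{n\hat\lambda_k^2}\Big)^{1/4},\qquad \tau=\max_k\tau_k.$$

Let $\hat r_k$ be the number of eigenvalues of $\mathcal H(Y_k^\top Y_k)/n$ above $\tau_k\hat\lambda_k$. The rows of $\hat F_k$ are the corresponding orthonormal eigenvectors multiplied by $\sqrt n$, and $\hat F$ stacks the $\hat F_k$. Let $\hat X_k$ be the rank-$\hat r_k$ truncated SVD of $Y_k$, and define

$$\hat B_k=Y_k\hat F_k^\top/n,\qquad \hat C_k=\hat B_k\,M_k^\tau(\hat F\hat F^\top/n)\,\hat F,\qquad \hat D_k=\hat X_k-\hat C_k.$$

**View-level PVE.** Noise in estimated scores shrinks their correlations. We counter this by multiplying scores formed from conditionally independent estimates of the loadings. Correcting attenuation with repeated measurements goes back to Spearman (1904). Related uses of independent observations in spectral problems appear in Yata and Aoshima (2010), Kong and Valiant (2017), and Koltchinskii, Löffler and Nickl (2020).

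Form disjoint folds $0,1,2,3$ of $m=\lfloor n/4\rfloor$ objects each. Let $\hat\Sigma_{jk}^{(a)}$ be the average of $y_jy_k^\top$ over fold $a$. Let the pilot $W_k$ be $\hat B_k$ computed from fold 0 alone, and put $V_k^{(a)}=\hat\Sigma_{kk}^{(a)}W_k$ for $a=1,2$. Define

$$S_{jk}=\tfrac12\big\{V_j^{(1)\top}\hat\Sigma_{jk}^{(3)}V_k^{(2)}+V_j^{(2)\top}\hat\Sigma_{jk}^{(3)}V_k^{(1)}\big\},\qquad J_k=\tfrac12\big\{V_k^{(1)\top}V_k^{(2)}+V_k^{(2)\top}V_k^{(1)}\big\},$$

$$\tilde R_{jk}=S_{jj}^{-1/2}S_{jk}S_{kk}^{-1/2},\qquad \tilde\Lambda_k=S_{kk}^{1/2}J_k^{-1}S_{kk}^{1/2},\qquad \tilde B_k=\hat\Sigma_{kk}^{(3)}V_k^{(1)}S_{kk}^{-1/2}. \tag{3}$$

Put $\hat\theta_3=\operatorname{tr}\{\tilde\Lambda_k\Pi_k^\tau(\tilde R)\}/\operatorname{tr}\tilde\Lambda_k$. Shifting the fold labels cyclically gives $\hat\theta_a$, in which fold $a$ plays the role of fold 3. Our estimator is

$$\widehat{\mathrm{PVE}}_k=(\hat\theta_0+\hat\theta_1+\hat\theta_2+\hat\theta_3)/4.$$

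**Variable-level PVEs.** For the view $k$ of interest, first project each row of $W_k$ onto the centered Euclidean ball of radius $\hat\lambda_k/\sqrt{p_k}$, with $\hat\lambda_k$ taken from fold 0. Then compute (3), let $\tilde b_{ki}^\top$ be the $i$th row of $\tilde B_k$, and put

$$\widehat{\mathrm{PVE}}_{ki}=\tilde b_{ki}^\top\Pi_k^\tau(\tilde R)\tilde b_{ki}\big/\|\tilde b_{ki}\|^2.$$

### 3.2 Asymptotic properties

Fix constants $K\ge2$, $\bar r\ge2$, $\kappa\ge4$ and $\gamma\in(0,1)$. The dimensions $p_k\ge2$, the signal strengths $\lambda_k\ge1$ and a number $\rho\in[0,1]$ may depend on $n$.

**Assumption 1.** The following hold for all $k$ and all $j\ne k$.

(i) $1\le r_k\le\bar r$, and the eigenvalues of $\Lambda_k$ lie in $[\lambda_k/\kappa,\kappa\lambda_k]$.

(ii) $\|\operatorname{cov}(e_k)\|\le\kappa$, $\operatorname{cov}(e_k,f_k)=0$, and $\|\operatorname{cov}(e_k,f_j)\|\le\kappa\rho$.

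(iii) $\|v^\top y_k\|_{\rm sg}\le\kappa\sqrt{\operatorname{var}(v^\top y_k)}$ for every vector $v$.

(iv) $R\in\mathcal R(\gamma)$.

Let $\mathcal P$ be the class of models satisfying Assumption 1. Let $\mathcal P_k$ be the subclass in which $\|\operatorname{cov}(e_k)\|_\infty\le\kappa$ and $\kappa^{-1}\le p_k\|b_{ki}\|^2/\lambda_k\le\kappa$ for all $i$.

The case $\rho=0$ is the usual one, in which noise is uncorrelated with all signals. For $\rho=1$, the last condition in (ii) follows from the first. We include $\rho$ because Shu et al. (2022) do not restrict these cross-view covariances. Define

$$\psi_k=\frac{p_k}{n\lambda_k},\qquad \phi_k=\frac1{\lambda_k}+\frac{p_k}{n\lambda_k^2},\qquad \phi=\max_k\phi_k,\qquad \lambda_*=\min_k\lambda_k,$$

$$\varepsilon=\frac1{\sqrt n}+\frac1{\lambda_*}+\frac{\rho}{\sqrt{\lambda_*}}.$$

The terms $\psi_k$ and $\phi_k$ measure the difficulty of estimating the loadings and the scores of view $k$, respectively.

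**Theorem 2.** *Consider any sequence of models in $\mathcal P$, and suppose that $\phi\to0$. Then the ranks and the signs of all decision quantities are selected correctly w.h.p. For each $k$,*

$$\frac{\|\hat X_k-X_k\|_\star^2}{\|X_k\|_\star^2}=O_P\Big(\psi_k+\frac1{\lambda_k}\Big), \tag{4}$$

$$\frac{\|\hat C_k-C_k\|_\star^2}{\|X_k\|_\star^2}=O_P\Big(\frac1n+\psi_k+\phi\Big),\qquad \frac{\|\hat D_k-D_k\|_\star^2}{\|X_k\|_\star^2}=O_P\Big(\frac1n+\psi_k+\phi\Big), \tag{5}$$

$$\big|\widehat{\mathrm{PVE}}_k-\mathrm{PVE}_k\big|=O_P(\varepsilon). \tag{6}$$

*If in addition the models lie in $\mathcal P_k$, $\log p_k\le n$ and $\psi_k\log p_k\to0$, then*

$$\max_{i\le p_k}\big|\widehat{\mathrm{PVE}}_{ki}-\mathrm{PVE}_{ki}\big|=O_P\big(\varepsilon+\sqrt{\psi_k\log p_k}\big). \tag{7}$$

Since the sequence is arbitrary, the bounds are uniform over the classes. Bound (4) is the standard rate for low-rank denoising and is included for completeness. The next result makes the comparison with the earlier theorem explicit.

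**Corollary 1.** *Suppose that the objects are i.i.d., that Assumption 1 of Shu et al. (2022) holds, and that $R$ is fixed up to the rotations in (2), with $\mu_1,\dots,\mu_L$ distinct. Then (4), (5) and (6) hold with the respective rates*

$$\frac1{n\,\mathrm{SNR}_k},\qquad \frac1n+\frac1{n\,\mathrm{SNR}_k}+\max_j\frac1{p_j\mathrm{SNR}_j},\qquad \frac1{\sqrt n}+\max_j\frac{\rho}{\sqrt{p_j\mathrm{SNR}_j}}.$$

*Under the conditions of the variable-level part of their Theorem 5, (7) holds with the last of these rates plus $\{\log p_k/(n\,\mathrm{SNR}_k)\}^{1/2}$.*

Their assumption includes $p_j\ge cn$, so each rate is at most of the order of its earlier counterpart, even for $\rho=1$. The table shows the rates for view 1 when $K=2$, $p_1=p_2=\lambda_1=n^2$ and $\rho=0$. The earlier theorem does not cover the last column.

| Loss | Shu et al. (2022), $\lambda_2=n^{5/4}$ | Theorem 2, $\lambda_2=n^{5/4}$ | Theorem 2, $\lambda_2=n^{3/4}$ |
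|---|---|---|---|
| $C_1$, $D_1$ (squared) | $n^{-1/4}\log n$ | $n^{-1}$ | $n^{-1/2}$ |
| View-level PVE | $n^{-1/8}\sqrt{\log n}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Variable-level PVEs | $n^{-1/8}\sqrt{\log n}$ | $\sqrt{(\log n)/n}$ | $\sqrt{(\log n)/n}$ |

### 3.3 Optimality and inference

No term in Theorem 2 can be removed.

**Theorem 3.** *There are $c,\gamma_0,n_0>0$, depending only on $K$, such that the following hold for $\gamma\le\gamma_0$, $n\ge n_0$ and all $p_j\ge2$, $\lambda_j\ge1$, $\rho\in[0,1]$.*

*(i) Take any loss in (4)–(7), and let $\mathfrak r$ be the rate stated for it. Then*

$$\inf_{\rm estimators}\ \sup\ \Pr\{\mathrm{loss}\ge c\min(\mathfrak r,1)\}\ge c.$$

*The supremum is over $\mathcal P$ for (4)–(6), and over $\mathcal P_k$ for (7).*

*(ii) If $\lambda_j\le c\sqrt{p_j/n}$ for all $j$, the same bound holds for both PVE losses with $\mathfrak r=1$.*

Thus $C_k$ and $D_k$ can be estimated consistently over $\mathcal P$ if and only if $\psi_k+\phi\to0$. The view-level PVE behaves differently. Suppose that all views have dimension $p\ge n^2$ and strength $\lambda$, and that $\rho=0$. Consistent estimation is then impossible for $\lambda\le c\sqrt{p/n}$, whereas the rate $n^{-1/2}$ is attained as soon as $\lambda/\sqrt{p/n}\to\infty$.

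For inference, suppose that $R$ is fixed and that, at each stage in $\mathcal I_0$, exactly one pair attains $\alpha_{jk}=\alpha^{(\ell)}$. This is automatic for $K=2$. For matrices near $R$, define $\Pi_k^\circ$ by Steps 1–5 with the following choices frozen at their values for $R$: the set $\mathcal I_0$, the attaining pairs, which $\Delta_{jk}$ are set to zero, and the rank of $H_k$. For a symmetric $\Gamma$ near $R$, let $\mathcal C(\Gamma)$ have blocks $\Gamma_{ii}^{-1/2}\Gamma_{ij}\Gamma_{jj}^{-1/2}$, and put

$$\Theta(\Gamma)=\frac{\operatorname{tr}\{\Gamma_{kk}^{1/2}\Lambda_k\Gamma_{kk}^{1/2}\,\Pi_k^\circ(\mathcal C(\Gamma))\}}{\operatorname{tr}(\Gamma_{kk}\Lambda_k)}.$$

Then $\Theta(R)=\mathrm{PVE}_k$, and $\Theta(FF^\top/n)$ is the plug-in estimator based on the noiseless $X_1,\dots,X_K$ and the true nuisance parameters. Let $\Psi$ be the gradient of $\Theta$ at $R$, and put $\sigma_n^2=\operatorname{var}(f^\top\Psi f)$.

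**Theorem 4.** *Suppose that Assumption 1 holds with such an $R$, that $\phi\to0$, that $\mathbb E\|f\|^6=O(1)$, and that $\lambda_*^{-1}+\rho\lambda_*^{-1/2}=o(n^{-1/2})$. Then*

$$\widehat{\mathrm{PVE}}_k=\Theta(FF^\top/n)+o_P(n^{-1/2}).$$

*Let $\hat s$ be the sample standard deviation of $\hat\theta_0,\dots,\hat\theta_3$. If $\liminf\sigma_n>0$, then*

$$\frac{\sqrt n(\widehat{\mathrm{PVE}}_k-\mathrm{PVE}_k)}{\sigma_n}\xrightarrow{d}N(0,1),\qquad \frac{2(\widehat{\mathrm{PVE}}_k-\mathrm{PVE}_k)}{\hat s}\xrightarrow{d}t_3.$$

The second limit uses the grouping device of Ibragimov and Müller (2010). It gives the asymptotic 95% interval $\widehat{\mathrm{PVE}}_k\pm t_{3,0.975}\,\hat s/2$. In the setting of Corollary 1 with $\rho=0$, both conditions on signal strength hold automatically.

## 4. Conclusion

We have obtained the minimax rates for the D-GCCA matrices and PVEs when the signal eigenvalues of every view dominate $1+\sqrt{p_k/n}$. The estimators have closed forms and select their own nuisance parameters. The number of views and the bound on the ranks are fixed throughout, and we have not studied finite-sample performance. The optimal PVE rate remains open at the threshold itself, and when only some views lie below it.

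## Appendix A. Theoretical Proofs

We use Weyl's inequality and four standard facts.

**(F1)** Suppose that $d$ consecutive eigenvalues of a symmetric matrix $A$ are separated from the rest by $g>0$, and let $\hat A$ be symmetric. The corresponding orthonormal eigenvector matrices agree, up to an orthogonal factor, within $2^{3/2}\sqrt d\,\|\hat A-A\|/g$ in Frobenius norm (Yu, Wang and Samworth, 2015, Theorem 2).

**(F2)** If $A$ and $\hat A$ have equal rank, then $\|\hat A^\dagger-A^\dagger\|\le2\|\hat A^\dagger\|\|A^\dagger\|\|\hat A-A\|$ (Wedin, 1973).

**(F3)** A $d\times m$ matrix $A$ with independent centered columns of bounded sub-Gaussian norm satisfies $\mathbb E\|A\|\le C(\sqrt d+\sqrt m)$. The net argument of Vershynin (2018, Theorem 4.4.5) applies, because $\|v^\top Aw\|_{\rm sg}\le C$ for unit vectors $v,w$.

**(F4)** Consider $O(p)$ averages, each of $m$ i.i.d. products of two variables with bounded sub-Gaussian norms. If $p\ge2$ and $\log p=O(m)$, their largest deviation from their means is $O_P(\sqrt{\log p/m})$. This is Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) with a union bound.

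### Proof of Theorem 1

Put $d=\|\hat R-R\|$, and mark quantities computed from $\hat R$ with hats. Suppose that a decision quantity $q$ satisfies $|\hat q-q|\le Cd$. For small $c$ we have $Cd<\tau\le\gamma/2$. Thresholding therefore sends $\hat q$ to zero if $q=0$. Otherwise it leaves $\hat q$ unchanged, with the sign of $q$ and $|\hat q|>\gamma/2$. We verify this error bound step by step, using $\|R\|\le K$.

In Step 1, Weyl's inequality gives $|\hat\mu_\ell-\mu_\ell|\le d$, so the same stages are kept. By (F1), we may choose signs so that $\|\hat\eta^{(\ell)}-\eta^{(\ell)}\|\le Cd$ for $\ell\le L$. Hence $|\hat a_k-a_k|\le Cd$, and Step 2 discards the same stages.

At a remaining stage, $\|\eta_k^{(\ell)}\|\ge\gamma/\sqrt K$. Thus $\|\hat h_k-h_k\|$ and $|\hat\Delta_{jk}-\Delta_{jk}|$ are at most $Cd$. After thresholding, $\hat\Delta_{jk}$ and $\Delta_{jk}$ are both negative, both zero, or both above $\gamma/2$. The same pairs are therefore used in Step 3, and $|\hat\alpha_{jk}-\alpha_{jk}|\le Cd$.

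The extrema in Step 4 are now taken over the same sets of pairs. Hence $|\hat\alpha_\pm-\alpha_\pm|\le Cd$, the same branch is chosen, and $\|\hat Z-Z\|\le Cd$.

Finally, $\|\hat H_k-H_k\|\le Cd$. By Weyl's inequality, thresholding removes exactly the singular values that vanish for $H_k$, and changes $\hat H_k$ by at most $Cd$. Both pseudoinverses have norm at most $2/\gamma$, so by (F2) they differ by at most $Cd$. Since $\|Z\|\le C$, the claims follow. ∎

### Proof of Theorem 2

We omit the index $k$ when only one view is involved. Put

$$\omega_k=1+\sqrt{p_k/n},\qquad \nu_k=(n^{-1}+\phi_k)^{1/2},\qquad \nu=\max_k\nu_k.$$

Then $\omega_k/\lambda_k\le\sqrt{2\phi_k}$, $\varepsilon\le3\nu$, $\nu\to0$ and $\lambda_*\to\infty$.

**1. An orthogonal representation.** Let $Q=I-B\Lambda^{-1}B^\top$, and define

$$g=\Lambda^{-1}B^\top y=f+\Lambda^{-1}B^\top e,\qquad u=Qy=Qe.$$

Then $y=Bg+u$ and $B^\top u=0$. Both $g$ and $u$ are linear in $y$ and have covariances of bounded spectral norm. Their sub-Gaussian norms are therefore bounded, by Assumption 1(iii).

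We have $\|\Lambda_k^{-1}B_k^\top\|\le C\lambda_k^{-1/2}$. Also $\|\operatorname{cov}(e_j,e_k)\|\le\kappa$, by the Cauchy–Schwarz inequality. Expanding the covariances gives

$$\mathbb E\|g_k-f_k\|^2\le\frac C{\lambda_k},\qquad \|\operatorname{cov}(g_k)-I\|\le\frac C{\lambda_k},\qquad \|\operatorname{cov}(u_k,g_k)\|\le\frac C{\sqrt{\lambda_k}}, \tag{8}$$

$$\|\operatorname{cov}(g_j,g_k)-R_{jk}\|\le C\big(\lambda_*^{-1}+\rho\lambda_*^{-1/2}\big). \tag{9}$$

Let $G$ and $U$ be the sample matrices of $g$ and $u$. By (8), Chebyshev's inequality and (F3),

$$G_kG_k^\top/n=I+O_P(\nu_k),\qquad \|G_k-F_k\|_F=O_P(\sqrt{n/\lambda_k}),\qquad \|U_k\|=O_P(\sqrt n\,\omega_k). \tag{10}$$

**2. Scores and loadings.** We first bound $\mathcal H(U^\top U)$ by the usual decoupling argument. For a set $\mathcal S\subseteq\{1,\dots,n\}$, let $U_{\mathcal S}$ be $U$ with the columns outside $\mathcal S$ set to zero. Then $\mathcal H(U^\top U)$ is four times the average of $U_{\mathcal S}^\top U_{\mathcal S^c}$ over all $\mathcal S$.

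Let the columns of $P$, at most $n$ in number, be an orthonormal basis of the range of $U_{\mathcal S}$. Then

$$\|U_{\mathcal S}^\top U_{\mathcal S^c}\|\le\|U_{\mathcal S}\|\,\|P^\top U_{\mathcal S^c}\|.$$

Apply (F3) to the second factor conditionally on $U_{\mathcal S}$, and then to the first factor. This gives $\mathbb E\|\mathcal H(U^\top U)\|\le Cn\omega_k$.

Since $B^\top U=0$, we have $Y^\top Y=G^\top\Lambda G+U^\top U$. The largest diagonal entry of $G^\top\Lambda G$ is $O_P(\lambda\log n)$. Therefore

$$\|\mathcal H(Y^\top Y)/n-G^\top\Lambda G/n\|=O_P(\omega_k+\lambda n^{-1}\log n)=O_P(\lambda\nu_k).$$

By (10) and Weyl's inequality, the top $r$ eigenvalues of $\mathcal H(Y^\top Y)/n$ lie in $[c\lambda,C\lambda]$ w.h.p., and the rest are $O_P(\lambda\nu_k)$. Thus, w.h.p., $\hat\lambda_k\asymp\lambda_k$, $\tau_k\asymp\sqrt{\nu_k}$ and $\hat r_k=r_k$.

The rows of $(GG^\top)^{-1/2}G$ are an orthonormal basis of the top eigenspace of $G^\top\Lambda G$. By (F1) and (10), there is an orthogonal $O_k$ with

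$$\|\hat F_k-O_kG_k\|_F+\|\hat F_k-O_kF_k\|_F=O_P(\sqrt n\,\nu_k). \tag{11}$$

Since $\hat B=B(G\hat F^\top/n)+U\hat F^\top/n$, it follows that

$$\Lambda^{-1}B^\top\hat B=O_k^\top+O_P(\nu_k),\qquad \|Q\hat B\|=O_P(\omega_k),\qquad \|\hat B-BO_k^\top\|_F=O_P\big\{\sqrt\lambda(\nu_k+\sqrt{\psi_k})\big\}. \tag{12}$$

**3. The matrices.** By (10), $\|X_k\|^2\ge cn\lambda_k$ w.h.p., and

$$\|E_k\|\le\|U_k\|+\|B_k(G_k-F_k)\|=O_P(\sqrt n\,\omega_k).$$

When $\hat r_k=r_k$, the matrix $\hat X_k-X_k$ has rank at most $2r_k$ and spectral norm at most $2\|E_k\|$. This proves (4).

Let $O=\operatorname{diag}(O_1,\dots,O_K)$. By (9), (11) and Chebyshev's inequality, $\hat F\hat F^\top/n=ORO^\top+O_P(\nu)$. Since $\tau\asymp\sqrt\nu$, Theorem 1 applies w.h.p. It shows that the decisions are correct and, with (2), that

$$\hat M:=M_k^\tau(\hat F\hat F^\top/n)=M'+O_P(\nu),\qquad M'=O_kM_k(R)O^\top.$$

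Now write

$$\hat C_k-C_k=(\hat B_k-B_kO_k^\top)\hat M\hat F+B_kO_k^\top(\hat M-M')\hat F+B_kO_k^\top M'(\hat F-OF).$$

By (11) and (12), its Frobenius norm is $O_P\{\sqrt{n\lambda_k}(\nu+\sqrt{\psi_k})\}$. Together with (4), this proves (5).

**4. The view-level PVE.** Apply (12) to fold 0. W.h.p., each pilot satisfies the following:

$$A_0:=\Lambda^{-1}B^\top W\text{ has singular values in }[1/2,2],\qquad \|QW\|\le\lambda. \tag{13}$$

We condition on fold 0 and use only (13). The bounds below are uniform over such pilots. Write $\mathbb E_a$ for the average over fold $a$, and put

$$\zeta=n^{-1}+\sqrt{\phi/n}+\lambda_*^{-1}.$$

By (13), the vector

$$w=W^\top y/\lambda=A_0^\top(\Lambda/\lambda)g+(QW/\lambda)^\top u$$

has bounded sub-Gaussian norm. The quantities in (3) do not change if both $V_k^{(a)}$ are divided by $\lambda_k^2$, so we make this rescaling. Define

$$T^{(a)}=\mathbb E_a[wg^\top]\Lambda/\lambda,\qquad N^{(a)}=\mathbb E_a[uw^\top].$$

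Then $B^\top N^{(a)}=0$, and

$$V^{(a)}=B\Lambda^{-1}T^{(a)\top}+N^{(a)}/\lambda,\qquad V^{(a)\top}y=T^{(a)}g+q^{(a)},\qquad q^{(a)}:=N^{(a)\top}u/\lambda. \tag{14}$$

By (8), $\mathbb E[wg^\top]=A_0^\top\Lambda/\lambda+O(\lambda^{-1/2})$. Each $T^{(a)}$ is within $O_P(n^{-1/2})$ of their common mean. Thus $T^{(1)}-T^{(2)}=O_P(n^{-1/2})$, and the singular values of $\bar T=(T^{(1)}+T^{(2)})/2$ lie in $[c,C]$ w.h.p.

Let $N=\mathbb E[uw^\top]$ and $\Xi^{(a)}=N^{(a)}-N$. Then $\|N\|_F\le C$. For every unit vector $v$,

$$\mathbb E\|v^\top\Xi^{(a)}\|^2\le m^{-1}\mathbb E\{(v^\top u)^2\|w\|^2\}\le C/n.$$

Consequently, for every deterministic matrix $A$,

$$\mathbb E\|A\,\Xi^{(a)}\|_F^2\le C\|A\|_F^2/n. \tag{15}$$

In particular, $\|N_k^{(a)}\|=O_P(\omega_k)$.

Now let $A$ be a $p_j\times p_k$ matrix with $\|A\|\le C$. Folds 1 and 2 are independent, so two applications of (15) give

$$\mathbb E\|\Xi_j^{(1)\top}A\,\Xi_k^{(2)}\|_F^2\le C\|A\|_F^2/n^2\le Cp_k/n^2.$$

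The other three terms in the expansion of $N_j^{(1)\top}AN_k^{(2)}$ are $O_P(1)$, again by (15). Hence

$$N_j^{(1)\top}AN_k^{(2)}/\lambda_k=O_P\Big(\frac1{\lambda_k}+\frac{\sqrt{p_k}}{n\lambda_k}\Big)=O_P(\zeta). \tag{16}$$

Next condition on folds 1 and 2 as well. On fold 3, the vector $q_k^{(a)}$ has sub-Gaussian norm $O_P(\omega_k/\lambda_k)=O_P(\sqrt\phi)$. The averages $\mathbb E_3[q_k^{(a)}g_j^\top]$ and $\mathbb E_3[q_j^{(1)}q_k^{(2)\top}]$ are therefore within $O_P(\sqrt{\phi/n})$ of their conditional means, which are

$$N_k^{(a)\top}\operatorname{cov}(u_k,g_j)/\lambda_k\qquad\text{and}\qquad N_j^{(1)\top}\operatorname{cov}(u_j,u_k)N_k^{(2)}/(\lambda_j\lambda_k).$$

The first mean is $O_P(1/\lambda_k)$ by (15), since $\|\operatorname{cov}(u_k,g_j)\|_F\le C$. The second is $O_P(\zeta)$ by (16). Thus both averages are $O_P(\zeta)$.

Let $\Gamma$ have blocks $\Gamma_{jk}=\mathbb E_3[g_jg_k^\top]$. For any matrix $A$,

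$$\tfrac12\big\{T_j^{(1)}AT_k^{(2)\top}+T_j^{(2)}AT_k^{(1)\top}\big\}=\bar T_jA\bar T_k^\top-\tfrac14\big(T_j^{(1)}-T_j^{(2)}\big)A\big(T_k^{(1)}-T_k^{(2)}\big)^\top.$$

Combining this identity with (14), (16) and the preceding paragraph gives

$$S_{jk}=\bar T_j\Gamma_{jk}\bar T_k^\top+O_P(\zeta),\qquad \lambda_kJ_k=\bar T_k(\Lambda_k/\lambda_k)^{-1}\bar T_k^\top+O_P(\zeta).$$

By (9), $\Gamma=R+O_P(\varepsilon)$. The matrix $\Omega_k=(\bar T_k\Gamma_{kk}\bar T_k^\top)^{-1/2}\bar T_k\Gamma_{kk}^{1/2}$ is orthogonal. Inverses and square roots are Lipschitz on symmetric matrices with spectrum in $[c,C]$. Thus $S_{kk}^{-1/2}\bar T_k=\Omega_k\Gamma_{kk}^{-1/2}+O_P(\zeta)$. With $\Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_K)$, we obtain

$$\Omega^\top\tilde R\,\Omega=\mathcal C(\Gamma)+O_P(\zeta),\qquad \Omega_k^\top\tilde\Lambda_k\Omega_k=\Gamma_{kk}^{1/2}\Lambda_k\Gamma_{kk}^{1/2}+O_P(\lambda_k\zeta). \tag{17}$$

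Since $\zeta=O(\varepsilon)$, the right sides equal $R+O_P(\varepsilon)$ and $\Lambda_k+O_P(\lambda_k\varepsilon)$. As $\varepsilon/\tau\to0$ in probability, Theorem 1 and (2) show that the decisions are again correct and that

$$\Omega_k^\top\Pi_k^\tau(\tilde R)\Omega_k=\Pi_k(R)+O_P(\varepsilon). \tag{18}$$

Theorem 1 is deterministic, so the dependence of $\tau$ on all four folds is harmless. Hence $\hat\theta_3=\mathrm{PVE}_k+O_P(\varepsilon)$. The same holds for each $\hat\theta_a$, which proves (6).

**5. The variable-level PVEs.** Put $\bar b=\sqrt{\lambda/p}$ and $\chi=\sqrt{(\log p)/n}$ for view $k$. Here $\psi_k\to0$, so by (12) the unprojected pilot is within $o_P(\sqrt\lambda)$ of a rotation of $B$ in Frobenius norm. The rows of this rotation have norm at most $C\bar b$, which is below $\hat\lambda_k/\sqrt p$ w.h.p. Projecting the rows cannot then increase the distance. The projected pilot therefore satisfies (13) w.h.p., and Part 4 applies to it. It also satisfies $\|W\|_{\max}\le C\lambda/\sqrt p$.

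The entries of $B\Lambda^{-1}B^\top$ are at most $C/p$ in absolute value, so $\|Q\|_\infty\le C$. Thus $\Upsilon:=\mathbb E[uy^\top]=Q\operatorname{cov}(e)$ satisfies $\|\Upsilon\|_\infty\le C$. Since $N=\Upsilon W/\lambda$, we have $\|N\|_{\max}\le C\bar b$. By (F4) and (14),

$$\|V^{(1)}\|_{\max}=O_P\{(\bar b+\chi)/\lambda\}.$$

On fold 3, the vector $z=V^{(1)\top}y$ has conditional sub-Gaussian norm $O_P(1)$. The conditional mean of $\mathbb E_3[uz^\top]$ is $\Upsilon V^{(1)}$. Another use of (F4) gives

$$\|\mathbb E_3[uz^\top]\|_{\max}=O_P(\bar b/\lambda+\chi).$$

By definition,

$$\tilde B^\top=S_{kk}^{-1/2}\mathbb E_3[zg^\top]B^\top+S_{kk}^{-1/2}\mathbb E_3[zu^\top].$$

Part 4 shows that $S_{kk}^{-1/2}\mathbb E_3[zg^\top]=S_{kk}^{-1/2}T^{(1)}\Gamma_{kk}+O_P(\zeta)=\Omega_k+O_P(\varepsilon)$. Since $\|b_{ki}\|\ge c\bar b$,

$$\max_i\frac{\|\tilde b_{ki}-\Omega_kb_{ki}\|}{\|b_{ki}\|}=O_P(\varepsilon+\chi/\bar b)=O_P\big(\varepsilon+\sqrt{\psi_k\log p_k}\big).$$

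The distance between the corresponding unit vectors is at most twice this ratio. Together with (18), this proves (7). ∎

### Proof of Corollary 1

Let $\lambda_k$ be the smallest eigenvalue of $\Lambda_k$. The model and Assumption 1 of Shu et al. (2022) include the following conditions:

- $\operatorname{cov}(e_k,f_k)=0$ and $\|\operatorname{cov}(e_k)\|_\infty\le C$;
- the top $r_k$ eigenvalues of $\operatorname{cov}(y_k)$ are comparable and dominate $\sqrt{p_k}$, and the others lie in $[c,C]$;
- $p_k\ge cn$;
- the standardized principal components of $y_k$ are independent, with bounded sub-Gaussian norms.

The first condition gives our Assumption 1(ii), at least with $\rho=1$. The first two and Weyl's inequality give (i), together with $\mathrm{SNR}_k\asymp\lambda_k/p_k$. The last condition gives (iii), and (iv) holds because $R$ is fixed up to rotation.

Moreover, $p_j/(n\lambda_j^2)=o(1/n)$, $1/\lambda_j=o(n^{-1/2})$ and $1/\lambda_k=O(\psi_k)$. Substitution in (4)–(6) gives the stated rates.

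Their assumption also bounds $\|B_k\|_{\max}$ by $C\sqrt{\lambda_k/p_k}$. Their variable-level conditions add $\min_i\|b_{ki}\|^2\ge c\lambda_k/p_k$ and $\delta_\eta+\delta_k\to0$. These imply all conditions for (7). ∎

### Proof of Theorem 3

Each rate is a sum of finitely many terms, so we treat the terms separately. All models below are Gaussian, and all constants depend only on $K$. The signals used for the matrix losses have rank one, so it suffices to consider the spectral norm. Giving an estimator additional information can only make its task easier.

**1. The base model.** Let $r_j=1$ and $B_j=\sqrt{\lambda_j/p_j}\,\mathbf 1$ for all $j$. Let $e\sim N(0,I)$ be independent of $f\sim N(0,R_t)$, where all off-diagonal entries of $R_t$ equal $t\in[1/4,1/2]$. The base model has $t=1/2$.

The top eigenvalue is $\mu=1+(K-1)t$, and the others equal $1-t$. Steps 1–5 give $a_j=\sqrt{\mu/K}$, $\Delta_{ij}=4(1-t)/K$, and

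$$\alpha_t=\frac{\sqrt\mu-\sqrt{1-t}}{\sqrt K},\qquad M_k(R_t)=m_t\mathbf 1^\top,\qquad m_t=\frac1K\Big(1-\sqrt{\frac{1-t}{\mu}}\Big).$$

For small $\gamma_0$ these models lie in every $\mathcal P_k$. All PVEs equal $\alpha_t^2$, and both $\alpha_t^2$ and $m_t$ have positive derivatives in $t$.

**2. Sampling error.** Compare $t=1/2$ with $t'=1/2-s/\sqrt n$. The Kullback–Leibler divergence between the laws of $(F,Y)$ is at most $Cs^2$. For a small constant $s$, their total variation distance is at most $1/4$.

The PVEs differ by at least $c/\sqrt n$. As functions of $F$, the two versions of $C_k$, or of $D_k$, differ by $\pm(m_t-m_{t'})B_k\mathbf 1^\top F$. This has norm at least $c\|X_k\|/\sqrt n$ w.h.p. An estimate cannot be within less than half the separation of both targets. The two failure probabilities therefore sum to at least $3/4-o(1)$. This gives $1/n$ in (5), and $n^{-1/2}$ in (6) and (7).

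**3. Identification error.** Choose $j$ with $\lambda_j=\lambda_*$. Let $R'_t$ be $R_{1/2}$ with the off-diagonal entries in row and column $j$ changed to $t$. By continuity, $R'_t\in\mathcal R(\gamma_0)$ for $t$ near $1/2$ and small $\gamma_0$. Its PVEs equal $(\alpha^{(1)})^2$.

Let dots denote derivatives along $R'_t$ at $t=1/2$. At this point write $a=\sqrt{\mu/K}$ and $\alpha=\alpha_{1/2}$. The top eigenvector is $\eta=\mathbf 1/\sqrt K$, and the eigengap is $K/2$. Differentiating the eigenvector equation gives

$$\dot\mu=2(K-1)/K,\qquad \dot\eta=(2/K)(\dot R'\eta-\dot\mu\,\eta).$$

Since $\mu\ge K/2$, we obtain for $i\ne j$

$$\dot a_i+\dot a_j=a\Big\{\frac{\dot\mu}{\mu}+\frac{2(K-2)^2}{K^2}\Big\}\le2a\,\frac{K^2-2K+2}{K^2}<2a.$$

The number $\alpha_{ij}$ is a root of $x^2-(a_i+a_j)x+t$. Hence

$$2(a-\alpha)\dot\alpha_{ij}=1-\alpha(\dot a_i+\dot a_j)>1-2a\alpha>0.$$

The last inequality follows from $0<\alpha<a$ and $\alpha(2a-\alpha)=1/2$. Thus $\dot\alpha_{ij}>0$. Because $0<\alpha^{(1)}\le\alpha_{ij}$, the PVEs fall by at least $c(1/2-t)$ when $t$ is slightly below $1/2$.

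Let $v=\mathbf 1/\sqrt{p_j}$, and let $s$ be a small constant. Modify the base model by taking $R=R'_t$ and

$$B_j=\sqrt{\lambda_*+s}\,v,\qquad \operatorname{cov}(e_j)=I-svv^\top,\qquad \operatorname{cov}(e_j,f_i)=s\rho v\ \ (i\ne j),\qquad t=\frac{\sqrt{\lambda_*}/2-s\rho}{\sqrt{\lambda_*+s}}.$$

The covariance of $(f,e)$ changes by at most $Cs$ in spectral norm, so it stays positive definite. The new model lies in every $\mathcal P_k$.

Direct calculation shows that $\operatorname{cov}(y_j)$ and all $\operatorname{cov}(y_j,y_i)$ are unchanged. The data thus have the same law in both models. Yet $1/2-t\ge cs(\lambda_*^{-1}+\rho\lambda_*^{-1/2})$. This gives the remaining terms of $\varepsilon$ in (6) and (7).

**4. Unknown loadings.** For $\xi\sim N(0,I_d)$, any fixed $x$ and any $\vartheta>0$, Markov's inequality gives

$$\Pr(\|\xi-x\|^2\le\vartheta d)\le \mathrm e^{d/2}\,\mathbb E\exp\{-\|\xi-x\|^2/(2\vartheta)\}\le(\mathrm e\vartheta)^{d/2}. \tag{19}$$

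With $R=R_{1/2}$, each of $X_k,C_k,D_k$ has the form $B_k\beta^\top F$ for a fixed vector $\beta$. We always have $\beta_k\ne0$. For $C_k$ and $D_k$, every entry of $\beta$ is nonzero. W.h.p., $\|\beta^\top F\|^2\ge cn$ and $\|F_k\|^2\le2n$.

Put a prior on $B_k$ by adding $N(0,\sigma^2I)$ to its base value, where $\sigma^2=\min(1/n,\lambda_k/p_k)/32$. By Markov's inequality, the perturbation has squared norm at most $\lambda_k/4$ with probability at least $7/8$. The model then lies in $\mathcal P$.

Reveal $F$. Multiplying a matrix estimate on the right by $F^\top\beta/\|\beta^\top F\|^2$ gives an estimate $\check B$ of $B_k$. On the events above, the matrix loss is at least $c\|\check B-B_k\|^2/\lambda_k$. The posterior of $B_k$ is Gaussian, with covariance

$$(\sigma^{-2}+\|F_k\|^2)^{-1}I\succeq(\sigma^2/3)I\qquad\text{when }\|F_k\|^2\le2n.$$

Apply (19) with small $\vartheta$. With joint probability at least $1/2$, the model lies in $\mathcal P$ and the loss is at least $cp_k\sigma^2/\lambda_k\ge c\min(\psi_k,1)$. The same bound therefore holds for some model in $\mathcal P$.

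**5. Unknown scores.** Return to the base model, fix $j$ with $\beta_j\ne0$, and reveal $F_i$ for $i\ne j$. Multiply a matrix estimate on the left by $B_k^\top/\|B_k\|^2$, subtract $\sum_{i\ne j}\beta_iF_i$, and divide by $\beta_j$. This gives an estimate $\check F_j$, and w.h.p. the matrix loss is at least $c\|\check F_j-F_j\|^2/n$.

The entries of $F_j$ have independent Gaussian posteriors with precision $\lambda_j+(R_{1/2}^{-1})_{jj}\le3\lambda_j$. Hence (19) gives the term $1/\lambda_j$.

It remains to obtain $p_j/(n\lambda_j^2)$ in (5). This term is at most $\psi_k$ if $j=k$, and at most $1/\lambda_j$ if $p_j\le n\lambda_j$. We may thus assume that $j\ne k$ and $p_j>n\lambda_j$. Draw $B_j\sim N(0,(\lambda_j/p_j)I)$. Since $p_j>n$, the model lies in $\mathcal P$ w.h.p.

Put $\sigma^2=\min\{1/4,\ p_j/(n\lambda_j^2)\}$. As $R_{1/2}\succeq I/2$, we may write $F_j=F^0+\sigma\xi$. Here $\xi$ is a standard Gaussian row vector, independent of the Gaussian collection $(F^0,(F_i)_{i\ne j})$. Reveal this collection.

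Let $\mathbb P$ be the joint law of the collection, $\xi$ and the data. Let $\mathbb Q$ be the law obtained when $Y_j$ is generated from $F^0$ in place of $F_j$. Given the scores, the rows of $Y_j$ are independent under both laws. Their covariance is $I+(\lambda_j/p_j)F_j^\top F_j$ under $\mathbb P$, and $I+(\lambda_j/p_j)F^{0\top}F^0$ under $\mathbb Q$.

For $\Sigma,\Sigma'\succeq I$, the sum of the two Kullback–Leibler divergences between $N(0,\Sigma)$ and $N(0,\Sigma')$ is

$$\tfrac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2\le\tfrac12\|\Sigma-\Sigma'\|_F^2.$$

Therefore

$$\mathrm{KL}(\mathbb P,\mathbb Q)\le\frac{\lambda_j^2\sigma^2}{2p_j}\,\mathbb E\big\{\|\xi\|^2(\|F_j\|+\|F^0\|)^2\big\}\le Cn.$$

Let $\mathcal E=\{\|\check F_j-F_j\|^2\le\vartheta n\sigma^2\}$. Under $\mathbb Q$, the vector $\xi$ is independent of everything the estimator sees. Thus $\mathbb Q(\mathcal E)\le(\mathrm e\vartheta)^{n/2}$ by (19). The data-processing inequality gives

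$$\mathbb P(\mathcal E)\log\{1/\mathbb Q(\mathcal E)\}\le\mathrm{KL}(\mathbb P,\mathbb Q)+\log2.$$

For small $\vartheta$ we get $\mathbb P(\mathcal E)\le1/4$. Hence some model in $\mathcal P$ has loss at least $c\sigma^2$ with probability at least $1/2$.

**6. The maximum over variables.** Add to view $k$ of the base model a second, independent standard Gaussian factor. Take $b_{ki}=\sqrt{\lambda_k/p_k}\,(1,(-1)^i)^\top$. The new eigenvalue of $R$ equals 1, so $L=1$ and $\Pi_k=\operatorname{diag}(\alpha_{1/2}^2,0)$. Call this model 0.

For $i=1,\dots,p_k$, define model $i$ by multiplying the first entry of $b_{ki}$ by $1+h$, where $h=s\min(1,\sqrt{\psi_k\log p_k})$. For a small constant $s$, all these models lie in $\mathcal P_k$. Their vectors of variable-level PVEs are pairwise at least $ch$ apart in maximum norm. Even with $F$ revealed, the divergence of model $i$ from model 0 is

$$nh^2\lambda_k/(2p_k)\le(s^2/2)\log p_k.$$

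We use Fano's method in the form of Tsybakov (2009, Theorem 2.5). Suppose that $M+1\ge3$ hypotheses are pairwise $2d$ apart, and that their divergences from hypothesis 0 are at most $(\log M)/16$. Then any estimator errs by at least $d$ under some hypothesis, with probability bounded below by a positive absolute constant. Taking $M=p_k$ completes the proof of (i).

**7. Signals below the threshold.** We use the truncated second-moment method, as in Perry et al. (2018). In the family of Part 1, give the entries of all $B_j$ independent uniform signs. The PVEs remain $\alpha_t^2$. Let $\mathbb P_t$ be the resulting law of the data, and let $\mathbb Q$ now be the law of pure noise.

The event $\mathcal G=\{\max_j\|F_j\|^2\le2n\}$ holds w.h.p. Let $\mathcal L$ be the average over $(B,F)$ of $1_{\mathcal G}$ times the conditional likelihood ratio against $\mathbb Q$. Then $\mathbb E_{\mathbb Q}\mathcal L\to1$. Primes below denote an independent copy of $(B,F)$. Using $\cosh x\le\exp(x^2/2)$, we have

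$$\mathbb E_{\mathbb Q}\mathcal L^2\le\mathbb E\,1_{\mathcal G}\exp\Big\{\sum_j\langle B_j,B_j'\rangle\langle F_j,F_j'\rangle\Big\}\le\mathbb E\,1_{\mathcal G}\exp\Big\{\sum_j\frac{\lambda_j^2}{2p_j}\langle F_j,F_j'\rangle^2\Big\}.$$

Given $F$ in $\mathcal G$, each $\langle F_j,F_j'\rangle$ is centered Gaussian with variance at most $2n$. Since $\lambda_j^2/p_j\le c^2/n$, Hölder's inequality bounds the last expression by $(1-2Kc^2)^{-1/2}$.

For small $c$ and large $n$, each $\mathbb P_t$ is therefore within $1/8$ of $\mathbb Q$ in total variation. The laws $\mathbb P_{1/4}$ and $\mathbb P_{1/2}$ are then within $1/4$ of each other, while their PVEs differ by a positive constant. This proves (ii). ∎

### Proof of Theorem 4

Simple eigenpairs depend smoothly on a symmetric matrix. The truncated pseudoinverse is also smooth near a matrix whose rank equals the truncation rank. Thus $\Pi_k^\circ$ is smooth near $R$. Since $\Lambda_k/\lambda_k$ stays in a compact set of positive definite matrices, the first two derivatives of $\Theta$ are bounded near $R$, uniformly in $n$.

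Theorem 1 and the uniqueness of the attaining pairs show that, w.h.p.,

$$\Omega_k^\top\Pi_k^\tau(\tilde R)\Omega_k=\Pi_k^\circ(\Omega^\top\tilde R\,\Omega).$$

By (17), $\hat\theta_3=\Theta(\Gamma)+O_P(\zeta)$. The hypotheses give $\zeta=o(n^{-1/2})$.

Let $g$ now stack the $g_k$. By (9), the matrix $\Gamma-\mathbb E_3[ff^\top]$ has mean $o(n^{-1/2})$. By the Cauchy–Schwarz inequality and (8), its entries have variance at most

$$m^{-1}\mathbb E\{\|g-f\|^2(\|g\|+\|f\|)^2\}\le m^{-1}\big\{\mathbb E\|g-f\|^2\;\mathbb E(\|g\|+\|f\|)^6\big\}^{1/2}=o(1/n).$$

Hence $\Gamma=\mathbb E_3[ff^\top]+o_P(n^{-1/2})$. A Taylor expansion of $\Theta$ at $R$, applied to each fold, yields

$$\hat\theta_a-\mathrm{PVE}_k=\mathbb E_a\big[f^\top\Psi f-\operatorname{tr}(\Psi R)\big]+o_P(n^{-1/2}),\qquad a=0,1,2,3.$$

The same expansion holds for $\Theta(FF^\top/n)$, with the average taken over all $n$ objects. At most three objects are left out of the folds, so the first claim follows.

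The four leading terms are independent, and their summands have bounded third absolute moments. If $\liminf\sigma_n>0$, Lyapunov's theorem gives

$$\big(\sqrt m(\hat\theta_a-\mathrm{PVE}_k)/\sigma_n\big)_{a=0}^3\xrightarrow{d}N(0,I_4).$$

Both limits follow from the continuous mapping theorem. ∎
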